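\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath,bm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{The optimal consensus rate of high-order multi-agent systems needs no memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast identical discrete-time linear agents can reach consensus by linear feedback of relative states, when the graph is undirected and its nonzero Laplacian eigenvalues lie in a given compact set.
For every controllable agent with a nonsingular state matrix, the optimal worst-case convergence rate is found in closed form.
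It depends only on the moduli of the open-loop eigenvalues, the number of inputs, and the Chebyshev factor of the set.
No linear protocol with memory is faster, and periodic memoryless gains come arbitrarily close.
A necessary and sufficient condition for consensus under periodic gains follows, for any number of inputs.
For integrators of order $n$ the gains are explicit, and the convergence time drops from order $n\kappa$ to order $n\sqrt{\kappa}$, where $\kappa$ is the Laplacian eigenratio.
Two examples compare the results with constant gains.
\end{abstract}

\section{Introduction}

A consensus protocol drives the states of a multi-agent system (MAS) together, using only differences between neighbors.
Its speed is limited by the dynamics of the agents and by the eigenratio $\kappa=\lambda_N/\lambda_2$ of the graph Laplacian.
The two usual ways to gain speed are to vary the control gain in time and to give the agents memory.

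For first-order agents both ways are well understood.
The best constant gain has rate $(\kappa-1)/(\kappa+1)$ \cite{XB}.
Yi et al. \cite{YCZ} showed that periodic gains approach $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ in the worst case.
Their gains are the Chebyshev step sizes that Young \cite{Young} used for linear equations.
One tap of memory gives the same rate, and further taps do not improve it \cite{Sarlette,YCZmem}.

For high-order agents, the known improvements of the worst-case rate use memory.
You and Xie \cite{YX} considered controllable single-input agents with no stable eigenvalue.
They proved that a constant gain can achieve consensus if and only if $|\det A|<(\kappa+1)/(\kappa-1)$.
Gu et al. \cite{GML} relaxed this condition with a dynamic filter.
For such filters the limiting threshold $(\sqrt\kappa+1)/(\sqrt\kappa-1)$ is that of the classical gain margin problem \cite{KT}.
Dai et al. \cite{DYCmem} obtained the rate $\big(1-2/(\sqrt{2\kappa-1}+1)\big)^{1/2}$ for double integrators with one tap of velocity memory.
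Periodic memoryless feedback has long been used to assign the poles of a single plant \cite{AW}, but in consensus one gain sequence must serve all Laplacian eigenvalues at once.

The starting point of this paper is the work of Dai, Yi and Chai \cite{DYC} on integrators of order $n$.
For constant gains they proved the lower bound $\big((\kappa-1)/(\kappa+1)\big)^{1/n}$ on the rate.
They also gave time-varying gains that reach consensus in $n\bar l$ steps, provided that all $\bar l$ distinct nonzero Laplacian eigenvalues are known exactly.
These two results leave open what time-varying gains can do when the eigenvalues are only known to lie in some set.
The first-order argument does not apply, because the closed-loop matrices at different times do not commute.

We answer this question for general linear agents with $n$ states and $m$ inputs. There are three contributions.
\\(i) The optimal worst-case rate is shown to be
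\begin{equation}\label{rstar}
r^*=\max_{1\le j\le n}\big(\rho_1\rho_2\cdots\rho_j\,\theta^{\min\{j,m\}}\big)^{1/j}.
\end{equation}
Here $\rho_1\ge\dots\ge\rho_n>0$ are the moduli of the open-loop eigenvalues, and $\theta$ is the Chebyshev factor of the spectral set.
For an interval, $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
Periodic memoryless gains approach $r^*$, and linear feedback of all past relative states cannot beat it.
\\(ii) Consensus under periodic gains is shown to be possible if and only if $\theta\max\{\rho_1,\mathcal M^{1/m}\}<1$, where $\mathcal M=\prod_j\max\{1,\rho_j\}$.
The way in which the inputs enter a controllable agent plays no role.
\\(iii) For the integrators of \cite{DYC}, asymptotically optimal gains are given in closed form, and the number of steps $n\bar l$ is shown to be minimal.

Section II formulates the problem.
Section III proves the lower bound, reduces its attainment to an assignment theorem, and proves that theorem for one input.
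Section IV, the main part of the proof, treats several inputs.
Section V gives examples, and Section VI concludes.

\textbf{Notations:}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\rho(\cdot)$ is the spectral radius.
The symbols $\im$ and $\langle\cdot\rangle$ denote the image and the linear span.
The standard basis is $e_1,\dots,e_n$, and $\bm 1_d$, $\bm 0_d$ consist of $d$ ones and $d$ zeros.
The matrix $\wedge^jX$ is formed by the $j\times j$ minors of $X$.
Projections are not assumed to be orthogonal.

\section{Preliminaries}

\subsection{Graph Theory}

Let $\mathcal G$ be a connected undirected graph on $N\ge2$ nodes, with weights $a_{ij}=a_{ji}\ge0$.
Its Laplacian $\mathcal L$ has an orthonormal basis of eigenvectors, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$.
Fix a nonempty compact set $\Sigma\subset(0,\infty)$, and let $\{\mathcal G\}_\Sigma$ be the class of graphs with $\lambda_2,\dots,\lambda_N\in\Sigma$.
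Every $\lambda\in\Sigma$ occurs as an eigenvalue in this class, as the complete graph with weights $\lambda/N$ shows.

The \emph{Chebyshev factor} of $\Sigma$, also called its asymptotic convergence factor \cite{DTT}, is
\begin{equation}\label{theta}
\theta=\inf\Big\{\max_{\lambda\in\Sigma}|p(\lambda)|^{1/h}:\ h\ge1,\ p\in\R[\lambda],\ \deg p\le h,\ p(0)=1\Big\}\in[0,1).
\end{equation}
For $\Sigma=[\underline\lambda,\bar\lambda]$ and $\kappa=\bar\lambda/\underline\lambda$, it is classical that $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

\subsection{Problem Formulation}

The agents are
\begin{equation}\label{mas}
\bm x_i(k+1)=A\bm x_i(k)+B\bm u_i(k),\qquad i=1,\dots,N,
\end{equation}
with $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$.
Throughout, $(A,B)$ is controllable, $B$ has rank $m$, and $A$ is nonsingular.
The last assumption holds whenever $A=e^{A_c\tau}$ comes from sampling.
The eigenvalues of $A$ have moduli $\rho_1\ge\dots\ge\rho_n$.

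Agent $i$ measures $\bm z_i(k)=\sum_ja_{ij}(\bm x_j(k)-\bm x_i(k))$.
We study the memoryless protocol of \cite{DYC},
\begin{equation}\label{prot}
\bm u_i(k)=K(k)\bm z_i(k),\qquad K(k)\in\R^{m\times n},
\end{equation}
and compare it with the protocols with memory
\begin{equation}\label{mem}
\bm u_i(k)=\sum_{s=0}^kK(k,s)\bm z_i(s).
\end{equation}
The class \eqref{mem} contains \eqref{prot} and all linear dynamic controllers driven by $\bm z_i$ from rest, whether time-varying or not.

In an eigenbasis of $\mathcal L$, the closed loop splits into the systems
\begin{equation}\label{mode}
\xi(k+1)=A\xi(k)-\lambda B\sum_{s=0}^kK(k,s)\xi(s),\qquad\lambda=\lambda_1,\dots,\lambda_N.
\end{equation}
Write $\xi(k)=\Phi_k(\lambda)\xi(0)$.
Then $\Phi_k$ is a matrix polynomial with $\Phi_k(0)=A^k$.
Let $\bm e(k)$ be the stack of the errors $\bm x_i(k)-\frac1NA^k\sum_j\bm x_j(0)$.
The largest value of $\|\bm e(k)\|/\|\bm e(0)\|$, over all initial states and all graphs in $\{\mathcal G\}_\Sigma$, is $\max_\Sigma\|\Phi_k\|$.

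\begin{definition}
Consensus is achieved on a graph if $\bm e(k)\to0$ for all initial states.
The worst-case convergence rate of a protocol on $\{\mathcal G\}_\Sigma$ is
\[
r=\limsup_{k\to\infty}\ \max_{\lambda\in\Sigma}\|\Phi_k(\lambda)\|^{1/k}.
\]
\end{definition}

If the gains in \eqref{prot} have period $M$, then Gelfand's formula and the compactness of $\Sigma$ give
\begin{equation}\label{per}
r=\max_{\lambda\in\Sigma}\rho(\Phi_M(\lambda))^{1/M}.
\end{equation}
In this case consensus is achieved on every graph in $\{\mathcal G\}_\Sigma$ if and only if $r<1$.
Our aim is to find the infimum of $r$.

\section{Optimal convergence rate by a periodic control protocol}

\subsection{Lower bound on the convergence rate}

The lower bound comes from counting degrees in $\lambda$.

\begin{theorem}\label{lower}
Consider the MAS \eqref{mas} on $\{\mathcal G\}_\Sigma$. Every protocol \eqref{mem} has $r\ge r^*$.
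\end{theorem}

\begin{proof}
By \eqref{mode}, the entries of $\Phi_k$ have degree at most $k$.
Stacking the first $k$ inputs of \eqref{mode} and solving for them gives
\[
\Phi_k(\lambda)=A^k-\lambda C(I+\lambda G)^{-1}H,
\]
where $C,G,H$ are constant and $G\in\R^{mk\times mk}$ is strictly lower triangular.
Since $\det(I+\lambda G)=1$, the minor of $\Phi_k$ with row set $\alpha$ and column set $\beta$ equals
\[
\det\begin{bmatrix}I+\lambda G&\lambda H_{\cdot\beta}\\ C_{\alpha\cdot}&(A^k)_{\alpha\beta}\end{bmatrix}.
\]
Only $mk$ rows depend on $\lambda$.
Hence $\wedge^j\Phi_k$ has degree at most $k\min\{j,m\}$.

Choose unit vectors $y,y'$ with $y^\top(\wedge^jA^k)y'=\|\wedge^jA^k\|\ge(\rho_1\cdots\rho_j)^k$.
Applying \eqref{theta} to the polynomial $y^\top(\wedge^j\Phi_k)y'$, divided by its value at $0$, we get
\[
\max_\Sigma\|\Phi_k\|^j\ge\max_\Sigma\|\wedge^j\Phi_k\|\ge\big(\rho_1\cdots\rho_j\,\theta^{\min\{j,m\}}\big)^k .\qedhere
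\]
\end{proof}

\begin{remark}
If $\Phi_k$ vanishes at $\bar l$ distinct points, then the nonzero polynomial $\det\Phi_k$ has at least $n\bar l$ zeros, counted with multiplicity.
So finite-time consensus needs $k\ge n\bar l/m$.
In particular, no protocol \eqref{mem} improves on the $n\bar l$ steps of \cite[Theorem 3]{DYC}.
\end{remark}

\subsection{Attainment of the lower bound}

From now on the protocol is \eqref{prot}. Put
\[
w=1-\lambda,\qquad \cB_k=A^{-k-1}\im B\quad(k\in\mathbb Z).
\]
With $E_k=A^{-k-1}BK(k)A^k$, we have
\begin{equation}\label{frame}
\Phi_M(\lambda)=A^M(I-\lambda E_{M-1})\cdots(I-\lambda E_0).
\end{equation}
Every matrix $E_k$ with $\im E_k\subset\cB_k$ comes from a gain $K(k)$.
We call such a factor $I-\lambda E_k$ a \emph{step at time $k$}.

Choose real coordinates in which $A$ is block diagonal, with one block for each eigenvalue modulus, in decreasing order.
The index sets of these blocks are called \emph{clusters}. Define
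\[
\Delta(n,m)=\Big\{t\in\R^n:\ 1\ge t_1\ge\dots\ge t_n\ge0,\ \ \sum_jt_j=m\Big\}.
\]
The next theorem says that about $m$ factors $w$ per unit of time can be shared among the modes in any proportions $t\in\Delta(n,m)$.

\begin{theorem}\label{assign}
Let $t\in\Delta(n,m)$ be constant on clusters, and let $\varepsilon,R>0$.
Then there are $M\ge1$ and gains $K(0),\dots,K(M-1)$ such that
\[
\Phi_M(\lambda)=\phi(\lambda)A^M\Psi(\lambda),
\]
with the following properties.
\\(i) $\Psi$ is block lower triangular with respect to the clusters, and its block diagonal part is $\diag\{w^{\mu_1},\dots,w^{\mu_n}\}$.
\\(ii) The integers $\mu_j\ge0$ are constant on clusters, and $|\mu_j-t_jM|\le\varepsilon M$.
\\(iii) $\phi$ is a scalar polynomial with $|\phi(\lambda)|\le e^{\varepsilon M}$ for $|\lambda|\le R$.
\end{theorem}

\begin{proof}[Proof for $m=1$]
Let $d$ be the last index of a cluster.
The first $d$ coordinates form a controllable system $(A_d,B_d)$.
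So the vectors $b_k=A_d^{-k-1}B_d$, $0\le k<d$, are a basis of $\R^d$.
Let the rows $\psi_k$ be the dual basis, and take $K(k)=[\psi_kA_d^{-k},\ 0]$.
The projections $b_k\psi_k$ annihilate each other and add up to $I$.
By \eqref{frame},
\begin{equation}\label{block}
\Phi_d(\lambda)=A^d\begin{bmatrix}wI_d&0\\ *&I_{n-d}\end{bmatrix}.
\end{equation}
All these matrices are block lower triangular with respect to the clusters.
For each such $d$, apply this gain sequence $\lfloor(t_d-t_{d+1})M_0\rfloor$ times, where $t_{n+1}=0$.
The total length is $M=M_0+O(1)$, and $\mu_j=t_jM_0+O(1)$.
For large $M_0$ the assertion holds with $\phi=1$.
\end{proof}

The case $m\ge2$ is proved in Section IV. We first derive the main result.

\begin{theorem}\label{main}
Consider the MAS \eqref{mas} on $\{\mathcal G\}_\Sigma$.
The infimum of $r$ over the periodic memoryless protocols \eqref{prot} equals its infimum over all protocols \eqref{mem}, and both equal the number $r^*$ in \eqref{rstar}.
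\end{theorem}

\begin{proof}
By Theorem \ref{lower}, it suffices to approach $r^*$ with periodic gains.
Fix $\vartheta\in(\theta,1)$, and let $r_\vartheta$ be given by \eqref{rstar} with $\vartheta$ in place of $\theta$.
Choose $p(\lambda)=\prod_{l=1}^h(1-\eta_l\lambda)$ with $\max_\Sigma|p|\le\vartheta^h$.
Replacing $\eta_l$ by its real part does not increase $|p|$ on the real line, so we take all $\eta_l$ real.

Let
\[
s_j=\max\Big\{0,\ \frac{\log(\rho_j/r_\vartheta)}{\log(1/\vartheta)}\Big\}.
\]
The term $j=1$ in $r_\vartheta$ gives $s_1\le1$.
The term whose index is the number of positive $s_j$ gives $\sum_js_j\le m$.
Hence, for a suitable $\alpha\in[0,1]$, the vector with entries $t_j=\max\{s_j,\alpha\}$ lies in $\Delta(n,m)$.
It is constant on clusters, and $\rho_j\vartheta^{t_j}\le r_\vartheta$ for all $j$.

Apply Theorem \ref{assign} with $R=\max_l|\eta_l|\cdot\max\Sigma$.
Use the gains $\eta_lK(0),\dots,\eta_lK(M-1)$ for $l=1,\dots,h$ in turn, and repeat them with period $hM$.
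The transition matrix over one period is $\Phi_M(\eta_h\lambda)\cdots\Phi_M(\eta_1\lambda)$.
It is block lower triangular, and for $\lambda\in\Sigma$ its eigenvalues have moduli
\[
\rho_j^{hM}\,|p(\lambda)|^{\mu_j}\prod_{l=1}^h|\phi(\eta_l\lambda)|\le\big(e^\varepsilon\rho_j\vartheta^{t_j-\varepsilon}\big)^{hM}.
\]
By \eqref{per}, $r\le(e/\vartheta)^\varepsilon r_\vartheta$.
Let $\varepsilon\to0$, and then $\vartheta\to\theta$.
\end{proof}

\begin{corollary}\label{cons}
Let $\mathcal M=\prod_j\max\{1,\rho_j\}$.
A periodic protocol \eqref{prot} that achieves consensus on every graph in $\{\mathcal G\}_\Sigma$ exists if and only if $\theta\max\{\rho_1,\mathcal M^{1/m}\}<1$.
For an interval with $\kappa>1$, this condition is
\[
\max\{\rho_1,\mathcal M^{1/m}\}<\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\]
\end{corollary}

\begin{proof}
Such a protocol exists if and only if $r^*<1$.
If $r^*<1$, then $\rho_1\theta<1$.
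Also $\mathcal M\theta^m<1$, because $\mathcal M$ is $1$ or one of the products $\rho_1\cdots\rho_j$.
Conversely, $\rho_1\cdots\rho_j\theta^{\min\{j,m\}}$ is at most $(\rho_1\theta)^j$ for $j\le m$, and at most $\mathcal M\theta^m$ for $j\ge m$.
\end{proof}

\begin{corollary}\label{integ}
Consider the integrator of order $n$ with sampling period $\tau$, that is, $A=I+\tau\sum_{j<n}e_je_{j+1}^\top$ and $B=\tau e_n$.
Let $\Sigma=[\underline\lambda,\bar\lambda]$ with $\kappa>1$.
For $0\le l<h$, put $\omega_l=\frac{\bar\lambda+\underline\lambda}2+\frac{\bar\lambda-\underline\lambda}2\cos\frac{(2l+1)\pi}{2h}$.
Then the gains $K=[K_1,\dots,K_n]$ of period $nh$ given by
\begin{equation}\label{gains}
K_j(nl+k)=\frac{(-1)^k}{\omega_l\,\tau^{n-j+1}}\binom{n-j}{k}\binom{n}{j-1},\qquad 0\le k<n,
\end{equation}
have the rate
\[
r=\Big(\frac{2\theta^h}{1+\theta^{2h}}\Big)^{1/(nh)}\ \longrightarrow\ r^*=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{1/n}\quad\text{as }h\to\infty.
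\]
\end{corollary}

\begin{proof}
For every integer $s$, we have $A^sB=\sum_{q=0}^{n-1}\binom sq\tau^{q+1}e_{n-q}$.
Vandermonde's identity gives
\[
\omega_lK(nl+k)A^sB=(-1)^k\sum_{q=k}^{n-1}\binom sq\binom qk\binom n{n-1-q}=(-1)^k\binom sk\binom{s-k+n}{n-1-k}.
\]
This is $1$ at $s=-1$, and $0$ at the other integers in $[k-n,k-1]$.
So the rows $\omega_lK(nl+k)A^k$ form the dual basis used in \eqref{block} with $d=n$.
The $l$-th group of $n$ steps therefore has transition matrix $(1-\lambda/\omega_l)A^n$.
Finally, $\prod_l(1-\lambda/\omega_l)$ is the normalized Chebyshev polynomial of $\Sigma$, whose maximum modulus on $\Sigma$ is $2\theta^h/(1+\theta^{2h})$.
\end{proof}

\begin{remark}
The gains \eqref{gains} are the finite-time gains of \cite{DYC}, placed at the Chebyshev points and multiplied by $(-1)^k\binom{n-j}k$.
With this factor, each group of $n$ steps acts as a scalar graph filter at every $\lambda$.
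For $n=2$, we get $(r^*)^2=1-2/(\sqrt\kappa+1)$.
This is smaller than the value $1-2/(\sqrt{2\kappa-1}+1)$ of \cite{DYCmem}, whose protocol stores the agent's own velocity.
\end{remark}

\section{Design of the control gains for multi-input agents}

In this section, Theorem \ref{assign} is proved for $m\ge2$.
The argument for one input meets two obstacles.
Consecutive spaces $\cB_k$ may intersect, and the modes that need the factors $w$ may be reached by fewer than $m$ inputs.
We first describe what long runs of steps can produce.
We then show that a bounded number of steps can produce any correcting matrix of bounded degree, up to a scalar factor.
Placed between long runs, such corrections move the factors $w$ from one mode to another at a negligible cost.

\subsection{Products of projection factors}

For a subspace $U\subset\R^n$, let
\[
[U]=\{I-\lambda P:\ P^2=P,\ \im P=U\}.
\]
Thus $[0]=\{I\}$ and $[\R^n]=\{wI\}$.
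Products of these sets are taken elementwise.

\begin{lemma}\label{exch}
(i) $[U+V][U\cap V]\subset[U][V]$.
\\(ii) If $V\subset U$, then $[U][V]=[V][U]$.
\end{lemma}

\begin{proof}
(i) Let $P$ and $Q$ be projections onto $U+V$ and $U\cap V$, and put $W=V\cap\ker Q$.
Then $V=(U\cap V)\oplus W$ and $\R^n=U\oplus W\oplus\ker P$.
Write $P=P_1+P_2$, where $P_1$ and $P_2$ are the projections onto $U$ and $W$ in the last decomposition.
We have $P_1P_2=P_2Q=QP_2=0$.
So $P_2+Q$ is a projection onto $V$, and
\[
(I-\lambda P)(I-\lambda Q)=(I-\lambda P_1)\big(I-\lambda(P_2+Q)\big).
\]
(ii) Part (i) gives $[U][V]\subset[V][U]$.
Conversely, let $P$ and $Q$ be projections onto $U$ and $V$.
Then $P+Q-QP$ and $QP$ are also projections onto $U$ and $V$, and
$(I-\lambda Q)(I-\lambda P)=(I-\lambda(P+Q-QP))(I-\lambda QP)$.
\end{proof}

To \emph{sort} subspaces $U_1,\dots,U_\ell$, start with $F_0=\R^n$ and $F_1=F_2=\dots=0$.
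Then insert $U=U_1,\dots,U_\ell$ in turn, each time replacing all $F_i$ with $i\ge1$ by
\begin{equation}\label{insert}
F_i^+=F_i+(U\cap F_{i-1}).
\end{equation}
Since $F_{i+1}^+\subset F_i\subset F_i^+$, the chain remains decreasing.

\begin{lemma}\label{sort}
The sorted chain satisfies $[F_1][F_2]\cdots[F_\ell]\subset[U_\ell]\cdots[U_1]$ and $\sum_{i\ge1}\dim F_i=\sum_j\dim U_j$.
\end{lemma}

\begin{proof}
Lemma \ref{exch}(i) gives $[F_i^+][U\cap F_i]\subset[U\cap F_{i-1}][F_i]$, and the dimensions on the two sides have the same sum.
Using this for $i=1,2,\dots$ yields $[F_1^+][F_2^+]\cdots\subset[U][F_1][F_2]\cdots$.
The lemma follows by induction on $\ell$.
\end{proof}

Two identities will also be needed.
Let $v$ be a vector, and let $\psi,\gamma_1,\dots,\gamma_s$ be rows with $\psi v=1$ and $\gamma_iv=0$.
By induction on $s$,
\begin{equation}\label{horner}
\big(I-\lambda v(\psi+\gamma_1)\big)\cdots\big(I-\lambda v(\psi+\gamma_s)\big)=(I-\lambda v\psi)^s-\lambda v\sum_{i=1}^sw^{i-1}\gamma_i .
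\end{equation}
Next, the polynomial $g_s=(w^s-1+s\lambda)/\lambda$ vanishes at $\lambda=0$, and
\begin{equation}\label{swap}
\begin{bmatrix}1-s\lambda&\lambda\\-s^2\lambda&1+s\lambda\end{bmatrix}
\begin{bmatrix}1&0\\g_s&w^s\end{bmatrix}
\begin{bmatrix}1&-\lambda\\0&1\end{bmatrix}
=\begin{bmatrix}w^s&0\\ *&1\end{bmatrix}.
\end{equation}
To check this, compute the first row and note that the outer factors have determinant $1$.
By \eqref{horner}, the middle factor is a product of $s$ elements of $[\langle e_2\rangle]$.
So two matrices of degree one move $s$ factors $w$ from the second coordinate to the first, however large $s$ is.

\subsection{Realization of corrections}

A \emph{correction} is a matrix $X\in GL_n(\R[w,w^{-1}])$ that equals $I$ at $\lambda=0$.
Its determinant is a power of $w$.
Its degree $\deg X$ is the least $s\ge1$ such that its entries involve only $w^{-s},\dots,w^s$.

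Let $\cE$ be the span of the matrices of trace zero whose image lies in some $\cB_k$.
For a matrix function $X$ that equals $I$ at $\lambda=0$, let $\dot X$ be its derivative in $\lambda$ there, and put
\[
\|X\|_*=\min_{E\in\cE}\|\dot X-E\|.
\]
Then $\|XY\|_*\le\|X\|_*+\|Y\|_*$.

\begin{lemma}\label{corr}
Let $m\ge2$.
There are a constant $C$ and a nondecreasing integer function $\Gamma$ with $\Gamma(s)\ge s$, both depending only on $(A,B)$, with the following property.
For every correction $X$ and every starting time, some product of $\Gamma(\deg X)$ consecutive steps equals
\[
w^{s}\prod_{i=1}^{C}(1+\beta_i\lambda)\cdot X,
\]
where $0\le s\le\Gamma(\deg X)$ and $|\beta_i|\le C(\deg X+\|X\|_*)$.
\end{lemma}

\begin{proof}
Call $X$ \emph{realizable} if, from every starting time, $w^sX$ is a product of consecutive steps for some $s\ge0$.
Products of realizable matrices are realizable, and unused times can be filled with the step $I$.
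In every construction below, $s$ and the number of steps are bounded in terms of $(A,B)$ and the degrees of the polynomials involved.
They do not depend on the sizes of the coefficients.

\emph{1) Hyperplanes.}
Choose $q\ge1$ for which $n_0=\dim\sum_{j\in\mathbb Z}\cB_{jq}$ is smallest, and let $V^a=\sum_j\cB_{a+jq}$ for $0\le a<q$.
These spaces have dimension $n_0\ge2$, and together they span $\R^n$.
Fix $V=V^a$, and in this step let $k$ range over $a+q\mathbb Z$.
By the minimality of $n_0$ and the Cayley-Hamilton theorem, the spaces $\cB_k$ along any $n$-term arithmetic progression in $a+q\mathbb Z$ span $V$.

For a functional $\psi\in V^*$, let
\[
S(\psi)=\{\chi\in V^*:\ \text{the 2-form }\chi\wedge\psi\text{ vanishes on every }\cB_k\}.
\]
By the Cayley-Hamilton theorem for $\wedge^2A^{q}$, it is enough to test any $n^2$ consecutive values of $k$.
We claim that $S(\psi)=\langle\psi\rangle$ for almost every $\psi$.

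The space $S(\psi)$ is the kernel of a matrix that is linear in $\psi$.
So its dimension is constant on an open set of full measure.
Suppose that this dimension is at least $2$.
Choose $\psi_0$ in that set with nonzero restriction to every $\cB_k$.
Near $\psi_0$, choose $\chi(\psi)\in S(\psi)\setminus\langle\psi\rangle$ depending smoothly on $\psi$, and let $D:V^*\to V^*$ be the derivative of $\chi$ at $\psi_0$.
On $\cB_k$ we have $\chi(\psi)=\zeta_k(\psi)\psi$, where the scalar $\zeta_k$ is smooth near $\psi_0$.
Since $m\ge2$, there is a nonzero $y\in\cB_k\cap\ker\psi_0$.
Differentiating in a direction $\delta\in V^*$ and evaluating at $y$ gives
\[
(D\delta)(y)=\zeta_k(\psi_0)\,\delta(y).
\]
So $\zeta_k(\psi_0)$ is an eigenvalue of $D$, and it takes only finitely many values as $k$ varies.
By van der Waerden's theorem \cite{vdW}, every finite coloring of the integers contains an $n$-term arithmetic progression of one color.
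Hence $\zeta_k(\psi_0)$ has a constant value $\zeta$ along such a progression.
Then $\chi(\psi_0)=\zeta\psi_0$ on all of $V$.
This contradiction proves the claim.

Let $S(\psi)=\langle\psi\rangle$ and $H=\ker\psi\subset V$.
A functional that vanishes on $H\cap\cB_k$ for $n^2$ consecutive $k$ lies in $S(\psi)$.
So these intersections span $H$, and $H$ is a direct sum of subspaces of these $\cB_k$.
By Lemma \ref{exch}(i), every element of $[H]$ is a product of $qn^2$ consecutive steps, from any starting time.

\emph{2) Lines.}
Call a nonzero $v\in V^a$ \emph{good} if $\langle v\rangle$ is the intersection of $n_0-1$ such hyperplanes of $V^a$.
Almost every $v\in V^a$ is good, since independent uniformly distributed hyperplanes meet in a uniformly distributed line.
If $n_0=2$, then $V^a=\cB_a$ and every nonzero $v$ is good.

Sorting these hyperplanes gives $F_1=\dots=F_{n_0-2}=V^a$ and $F_{n_0-1}=\langle v\rangle$.
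Suppose that the first index $i$ with $F_i\ne\R^n$ is at most $n_0-2$.
By controllability, one of the next $n$ spaces $\cB_k$ contains a line outside $F_i$.
Inserting this line enlarges $F_i$ and changes no other member of the chain.
Repeating this, we reach $F_1=\dots=F_{n_0-2}=\R^n$.
By Lemma \ref{sort}, every element of $w^{n_0-2}[\langle v\rangle]$ is a product of boundedly many steps, from any starting time.

\emph{3) Transvections.}
Let $v\in V^a$ be nonzero, and let $g(\lambda)$ be a polynomial row with $gv=0$ and $g(0)=0$.
We show that the transvection $I+vg$ is realizable.
Its inverse $I-vg$ has the same form.

First let $v$ be good.
Complete it to a basis of good vectors, with coordinate projections $P_1=v\psi,P_2,\dots,P_n$.
Then $w(I-\lambda P_1)^{-1}=\prod_{i\ge2}(I-\lambda P_i)$, so $(I-\lambda P_1)^{-1}$ is realizable.
By \eqref{horner} with $s=\deg g$, so is $(I-\lambda P_1)^s+vg$.
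Multiplying this on the right by $(I-\lambda P_1)^{-s}$ gives $I+vg$.

If $v$ is not good, then $n_0\ge3$.
Choose $v',v''\in V^a$ such that $v,v',v''$ are independent and $v',v-v',v'',v-v''$ are good.
Split $g=g'+g''$ coefficient by coefficient, so that $g'$ annihilates $v,v'$ and $g''$ annihilates $v,v''$.
Then
\[
I+vg=(I+v'g')\big(I+(v-v')g'\big)(I+v''g'')\big(I+(v-v'')g''\big).
\]

For the rest of the proof, matrices are written in a fixed basis of good vectors $v_1,\dots,v_n$ with $v_1,v_2\in V^0$.
Its coordinate projections are $P_1,\dots,P_n$.
All elementary matrices whose off-diagonal entry is a polynomial divisible by $\lambda$ are then realizable.

\emph{4) Every $X\in SL_n(\R[\lambda])$ with $X\equiv I\pmod{\lambda^2}$ is realizable.}
We use the stable range reduction of Bass \cite{Bass}, with the details written out.
Let $n\ge3$, and let the last column of $X$ be $(\lambda^2f_1,\dots,\lambda^2f_{n-1},1+\lambda^2f_n)^\top$.
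Its entries have no common complex zero.
For $i<n$, add $\alpha_i\lambda$ times the last row to row $i$, where $\alpha_i\in\R$.
The $i$-th entry of the last column becomes $\lambda h_i$, with $h_i=\lambda f_i+\alpha_i(1+\lambda^2f_n)$.

Take $\alpha_1=1$, so that $h_1\ne0$, and take $\alpha_i=0$ for $i>2$.
Choose $\alpha_2$ so that $h_2\ne0$ at those zeros of $h_1$ where $1+\lambda^2f_n\ne0$.
At a zero of $1+\lambda^2f_n$, the numbers $h_i=\lambda f_i$ do not all vanish.
So the $h_i$ are coprime, and $f_n=\sum_{i<n}q_ih_i$ for some polynomials $q_i$ of bounded degree.
Subtracting $\lambda q_i$ times row $i$ from the last row, for all $i<n$, makes the corner entry $1$.

The other entries of the last row and column are divisible by $\lambda$, so realizable operations clear them.
The remaining block is still congruent to $I$ modulo $\lambda^2$.
We continue until only a $2\times2$ block is left.
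By the Euclidean algorithm, this block is a product of boundedly many elementary matrices of bounded degree.
Write each of them as a constant matrix times an elementary matrix that equals $I$ at $\lambda=0$, and move the constant matrices to the right.
Their product is the value of the block at $\lambda=0$, which is $I$.
What remains is a product of transvections $I+vg$ with $v\in\langle v_1,v_2\rangle\subset V^0$, and these are realizable by 3).

\emph{5) General corrections.}
Put $b=\deg X+\|X\|_*$.
Let $\cE^+$ be the span of the constant matrices $v\gamma$ with $v$ in some $V^a$ and $\gamma v=0$.
Then $\cE\subset\cE^+$.
Replace $X$ by the polynomial matrix $w^{\deg X}X$, whose determinant is $w^j$ with $0\le j\le2n\deg X$.

If $j>0$, some nonzero row $\psi$ satisfies $\psi X=0$ at $w=0$.
Choose $i$ with $\psi v_i\ne0$, and let $P=v_i\psi/(\psi v_i)$.
Then $X=(I-\lambda P)X'$, where $X'=X+(w^{-1}-1)PX$ is polynomial, has no larger degree, and has determinant $w^{j-1}$.
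The factor $I-\lambda P$ is realizable, and $P-P_i\in\cE^+$.
After $j$ such reductions, we have $X\in SL_n(\R[\lambda])$, and the distance from $\dot X$ to $\cE^+$ is $O(b)$.
After splitting off at most $n^2$ transvections $I+\lambda v\gamma$, we have $\|\dot X\|=O(b)$.
Also $\tr\dot X=0$.

For $i\ge2$, let $G_i$ fix the basis vectors other than $v_1,v_i$, and let it act on $\langle v_1,v_i\rangle$ by
\[
\begin{bmatrix}1+y&y\\-y&1-y\end{bmatrix}
=\frac1{1+y}\begin{bmatrix}1+y&0\\0&1\end{bmatrix}\begin{bmatrix}1&0\\-y&1\end{bmatrix}
\begin{bmatrix}1&y\\0&1\end{bmatrix}\begin{bmatrix}1+y&0\\0&1\end{bmatrix},
\qquad y=-\dot X_{ii}\lambda .
\]
Thus $\det G_i=1$, and $(1+y)G_i$ is a product of two transvections and $n$ matrices of the form $I+yP_l$.
Each $(1+y)^{n_0-2}(I+yP_l)$ is a product of steps: multiply all the matrices $E_k$ used in 2) by $\dot X_{ii}$.
So $G_i$ is realizable after multiplication by a fixed power of $1+y$.
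These powers give the factors $1+\beta_i\lambda$ in the statement.

The derivatives of $X$ and $G_2\cdots G_n$ at $\lambda=0$ have the same diagonal.
Splitting off $G_2\cdots G_n$ and at most $n^2$ elementary matrices therefore leaves a matrix covered by 4).
\end{proof}

\subsection{Allocation of the factors among the modes}

For the sake of an induction, $(\cB_k)_{k\in\mathbb Z}$ is now any sequence of $m$-dimensional subspaces of $\R^n$, with $0\le m\le n$.
Steps, corrections, $\cE$ and $\|\cdot\|_*$ are defined as before.
The function $\Gamma$ remains the one given by Lemma \ref{corr} for the original agent.
The \emph{cost} of a correction $X$ is
\[
\Gamma(\deg X)+\log(1+\|X\|_*).
\]
A \emph{run} of length $\ell$ from time $k$ is a product of steps $(I-\lambda E_{k+\ell-1})\cdots(I-\lambda E_k)$ with all $|\tr E_j|\le m$.
Each of these steps has $\|\cdot\|_*\le1$, because $E_j$ differs from an element of $\cE$ by a multiple, of modulus at most $1$, of the orthogonal projection onto $\cB_j$.

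\begin{definition}
A \emph{scheme} consists of integers $\ell,J\ge1$, $c_0,\dots,c_J\ge0$ and $\mu_1,\dots,\mu_n\ge0$ with the following property.
For all times $k_1,\dots,k_J$, there are runs $S_i$ of length $\ell$ from $k_i$, and products $X_i$ of corrections of total cost at most $c_i$, such that
\begin{equation}\label{word}
X_JS_J\cdots X_1S_1X_0
\end{equation}
is lower triangular with diagonal entries $w^{\mu_1},\dots,w^{\mu_n}$.
It is an \emph{$\varepsilon$-scheme for $t\in\R^n$} if $\sum_ic_i\le\varepsilon J\ell$ and $|\mu_j-t_jJ\ell|\le\varepsilon J\ell$ for all $j$.
The vector $t$ is \emph{attainable} if, for every $\varepsilon>0$, it has an $\varepsilon$-scheme for every sufficiently large $\ell$.
\end{definition}

The starting times are left arbitrary so that time can later be reserved for the corrections.
Schemes with the same $\ell$ can be repeated and concatenated.
Hence the attainable vectors form a closed convex set.

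\begin{lemma}\label{split}
(i) Let $0<p<n$.
Let $\cB_k'$ be the projection of $\cB_k$ on the first $p$ coordinates, and let $\cB_k''=\cB_k\cap\langle e_{p+1},\dots,e_n\rangle$.
Suppose that their dimensions do not depend on $k$.
If $t'$ and $t''$ are attainable for $(\cB_k')$ and $(\cB_k'')$, then $(t',t'')$ is attainable for $(\cB_k)$.
\\(ii) The same holds for any partition of the coordinates into two sets, if $\cB_k=\cB_k'\oplus\cB_k''$ along this partition.
\end{lemma}

\begin{proof}
(i) Take two schemes with the same $\ell$ and, after repetition, the same $J$.
Let $\pi$ be the projection on the first $p$ coordinates, and let $\iota_k:\cB_k'\to\cB_k$ be a linear right inverse of $\pi$.
Two steps $I-\lambda E'$ and $I-\lambda E''$ at time $k$ combine into the step with
\[
E=\iota_kE'\pi+\diag\{0,E''\}=\begin{bmatrix}E'&0\\ *&E''\end{bmatrix}.
\]
The traces add, so runs combine into runs.
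The same formula shows that $\diag\{0,\cE''\}\subset\cE$, and that every $G\in\cE'$ extends to an element $\left[\begin{smallmatrix}G&0\\Y&0\end{smallmatrix}\right]$ of $\cE$.

Lift a correction $X''$ to $\diag\{I,X''\}$.
Lift a correction $X'$ to $\left[\begin{smallmatrix}X'&0\\ \lambda Y&I\end{smallmatrix}\right]$, where $Y$ comes from an element $G\in\cE'$ nearest to $\dot X'$.
Neither lift increases the cost.
The resulting product \eqref{word} is block lower triangular, with the two given products as its diagonal blocks.
\\(ii) Use block diagonal lifts.
\end{proof}

\begin{lemma}\label{straight}
Divide $1,\dots,n$ into groups of consecutive indices, and let $t$ be constant on each group.
From an $\varepsilon$-scheme for $t$ one obtains a $C_0\varepsilon$-scheme for $t$, with the same $\ell$, in which the diagonal blocks of \eqref{word} are scalar matrices.
The constant $C_0$ depends only on $n$ and $\Gamma(1)$.
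In particular, permuting coordinates within groups does not affect the attainability of $t$.
\end{lemma}

\begin{proof}
First raise each $\mu_j$ to the maximum over its group.
This takes at most $2n\varepsilon J\ell$ corrections $I-\lambda e_je_j^\top$, each of cost at most $\Gamma(1)+1$.
Each diagonal block of \eqref{word} is now $w^{\mu_j}$ times a unit lower triangular matrix.
Since $\Gamma(s)\ge s$, the degree of this matrix is at most a number $D$ that does not depend on the starting times.

Repeat the scheme $T$ times, and call the product $\Psi$.
An entry of a product of unit lower triangular matrices is a sum of products of fewer than $n$ off-diagonal entries.
So the diagonal blocks of $\Psi$ are $w^{T\mu_j}U$, where $U$ is unit lower triangular, $\deg U\le nD$ and $\deg U^{-1}\le n^2D$.
These bounds hold for every $T$.

Let $Z$ be the block lower triangular matrix whose diagonal blocks are the matrices $U^{-1}$, and whose lower blocks are those of $-\lambda\dot\Psi$.
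Then $Z$ is a correction, and $Z\Psi$ has scalar diagonal blocks.
Moreover $\dot Z=-\dot\Psi-T\diag\{\mu_1,\dots,\mu_n\}$, so that
\[
\|Z\|_*\le T\big(J\ell+e^{\sum_ic_i}+\max_j\mu_j\big).
\]
The cost of $Z$ is therefore $O(\log T)$, uniformly in the starting times.
This is less than $\varepsilon TJ\ell$ for large $T$.

Finally, a permutation within groups preserves costs, and it preserves block lower triangular matrices with scalar diagonal blocks.
\end{proof}

We need the relative position of the spaces $\cB_k$ and the coordinate subspaces to be the same at all times.
The following condition ensures this.
Call $(\cB_k)$ \emph{stationary} if there are a subfield $\mathbb K\subset\R$, an automorphism $\sigma$ of $\mathbb K$, and a matrix $W$ over $\mathbb K$ such that $\cB_k=\im\sigma^k(W)$ for all $k$.
The map $\sigma$ acts on the real subspaces that are spanned by vectors in $\mathbb K^n$.
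It preserves sums, intersections and dimensions, and it fixes the coordinate subspaces.
Hence stationarity is preserved by coordinate projections, by intersections with coordinate subspaces, and by permutations of coordinates.

\begin{lemma}\label{uniform}
For a stationary sequence, the vector $\frac mn\bm1_n$ is attainable.
\end{lemma}

\begin{proof}
Let $(F_i^k)$ be the chain obtained by sorting $\cB_k,\dots,\cB_{k+\ell-1}$.
By stationarity, $d_i=\dim F_i^k$ does not depend on $k$.
Let $(G_i)$ be the chain obtained by sorting $\cB_k,\dots,\cB_{k+\ell}$.
The rule \eqref{insert} is monotone in the chain and satisfies $F_{i+1}^+\subset F_i$.
Therefore
\[
F_{i+1}^{k+1}\subset G_{i+1}\subset F_i^k .
\]
Call an index $i\ge1$ regular if $d_i=d_{i+1}$.
For such $i$ we get $F_i^{k+1}=F_{i+1}^{k+1}\subset F_i^k$, so $F_i=F_i^k$ does not depend on $k$.
At most $n$ indices are not regular.

By Lemma \ref{sort}, every element of $[F_1^k]\cdots[F_\ell^k]$ is a run from time $k$.
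By Lemma \ref{exch}(ii), the sets with irregular indices can be moved to the left.
Choose orthogonal projections in these sets, and cancel the resulting factors by their inverses.
Each inverse is a correction of cost at most $\Gamma(1)+1$.
Thus, from every starting time and at cost $O(1)$, we can produce any element of $\prod_{i\text{ regular}}[F_i]$.

Pass to an orthonormal basis in which each regular $F_i$ is spanned by the last $d_i$ basis vectors.
Let $\nu_j$ be the number of regular indices $i$ with $e_j\in F_i$.
Then $\nu_1\le\dots\le\nu_n\le\ell$, and $m\ell-n^2\le\sum_j\nu_j\le m\ell$.

Let $\pi$ be an involution of $\{1,\dots,n\}$.
It decomposes $\R^n$ into coordinate lines and planes $\langle e_a,e_b\rangle$ with $a<b=\pi(a)$.
We use only projections that respect this decomposition.
The first $\nu_a$ regular spaces contain such a plane, the next $s=\nu_b-\nu_a$ meet it in $\langle e_b\rangle$, and the rest meet it in $0$.
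On this plane we can therefore produce $w^{\nu_a}$ times the middle factor of \eqref{swap}.
Apply \eqref{swap} on all these planes.
At cost $O(\log\ell)$, we obtain a lower triangular matrix with diagonal entries $w^{\nu_{\pi(j)}}$.

Now use the $n$ involutions $j\mapsto c-j\pmod n$, $c=1,\dots,n$, in $n$ successive runs.
Every diagonal entry of the product is $w^{\nu_1+\dots+\nu_n}$.
For large $\ell$, this is an $\varepsilon$-scheme for $\frac mn\bm1_n$ in the new basis.
Lemma \ref{straight} with a single group makes the product a scalar matrix.
Scalar matrices and costs are unchanged by an orthogonal change of basis, so we obtain a scheme in the original basis.
\end{proof}

\begin{lemma}\label{all}
For a stationary sequence, every $t\in\Delta(n,m)$ is attainable.
\end{lemma}

\begin{proof}
We use induction on $n$ and, for fixed $n$, on the number $d$ of entries of $t$ in $(0,1)$.
Every point of $\Delta(n,m)$ is a convex combination of vertices that have no more such entries.
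A point with two distinct values in $(0,1)$ is not a vertex.
So we may assume that
\[
t=(\bm1_i,\alpha\bm1_d,\bm0_f),\qquad0<\alpha<1.
\]
By Lemma \ref{uniform}, we may also assume that $t$ is not constant.
By Lemma \ref{straight}, coordinates may be permuted within the three groups.

Suppose that one of the first $i$ coordinates does not vanish on $\cB_0$.
Make it the first coordinate, and apply Lemma \ref{split}(i) with $p=1$.
The two sequences have dimensions $1$ and $m-1$, so $t$ is attainable by induction on $n$.
Suppose next that one of the last $f$ basis vectors is not in $\cB_0$.
Make it the last one, and take $p=n-1$.
The dimensions are now $m$ and $0$, and the induction applies again.

In the remaining situation, stationarity gives
\[
\cB_k=0\oplus\mathcal C_k\oplus\R^f,\qquad\mathcal C_k\subset\R^d,\qquad\dim\mathcal C_k=m-f.
\]

\emph{Case 1: $i\ge1$ and $f\ge1$.}
The sequence is the direct sum of the constant line $\langle e_n\rangle$ in the plane $\langle e_1,e_n\rangle$ and a stationary sequence in the other coordinates.
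In the plane, \eqref{swap} with $s=\ell$ shows that $(1,0)$ is attainable, since its two corrections cost $O(\log\ell)$.
The induction on $n$ and Lemma \ref{split}(ii) finish this case.

\emph{Case 2: $i=0$.}
Then $f\ge1$ and $m=\alpha d<d$.
So $p=d-f$ satisfies $0\le m-f<p<d$.
Permute the middle group so that $\mathcal C_0$ projects injectively on the first $p$ coordinates.
In Lemma \ref{split}(i), the dimensions are then $m-f$ in $\R^p$ and $f$ in $\R^{2f}$.
By induction on $n$, the vector
\[
t'=(\beta\bm1_p,\bm1_f,\bm0_f),\qquad\beta=\frac{m-f}{p}<\alpha,
\]
is attainable.

\emph{Case 3: $f=0$.}
Then $i\ge1$ and $i<m=\dim\mathcal C_0\le d$.
Permute the middle group so that $\mathcal C_0$ projects onto the first $i$ coordinates of this group.
In Lemma \ref{split}(i) with $p=2i$, the dimensions are then $i$ in $\R^{2i}$ and $m-i$ in $\R^{d-i}$.
By induction on $n$, the vector
\[
t'=(\bm1_i,\bm0_i,\beta\bm1_{d-i}),\qquad\beta=\frac{m-i}{d-i}>\alpha,
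\]
is attainable.

In Cases 2 and 3, the vector $t-t'$ has sum zero and vanishes outside the middle group.
It is a positive constant on an initial part of that group and a negative constant on the rest.
So the ray from $t$ in the direction $t-t'$ stays in $\Delta(n,m)$ until it reaches a point $t''$ with fewer than $d$ entries in $(0,1)$.
This point is attainable by induction on $d$.
Since $t$ lies between $t'$ and $t''$, it is attainable too.
\end{proof}

\subsection{Construction of the gain sequence}

\begin{proof}[Proof of Theorem \ref{assign} for $m\ge2$]
Let $\mathbb K_0$ be the countable field generated by the entries of $A$ and $B$.
Choose a real matrix $Y$ that is block diagonal with respect to the clusters, and whose entries in these blocks are algebraically independent over $\mathbb K_0$.
Then $Y$ is invertible.
The invertible linear substitution $Y\mapsto YA^{-1}$ defines an automorphism $\sigma$ of $\mathbb K_0(Y)$ that fixes $\mathbb K_0$, and
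\[
YA^{-k-1}B=\sigma^k(YA^{-1}B).
\]
So the sequence $(\cB_k)$ of the pair $(YAY^{-1},YB)$ is stationary.
This change of coordinates does not affect the assertion of the theorem, and we adopt it.

Take $\Gamma$ from Lemma \ref{corr}, and let $\varepsilon'>0$.
By Lemmas \ref{all} and \ref{straight}, there is an $\varepsilon'$-scheme for $t$ whose product has scalar diagonal blocks on the clusters.
Put $M=J\ell+\sum_ic_i$, and start the runs at the times
\[
k_i=c_0+\dots+c_{i-1}+(i-1)\ell .
\]
This leaves $c_i$ free times at the position of $X_i$ in \eqref{word}.
By Lemma \ref{corr}, these times suffice to produce all the corrections in $X_i$, up to scalar factors.
The product of the $M$ steps is therefore the matrix \eqref{word} multiplied by $w^s\phi(\lambda)$.
Here $0\le s\le\sum_ic_i\le\varepsilon'M$, and $\phi$ collects all the factors $1+\beta\lambda$.

On $|\lambda|\le R$, the factors that come from one correction $X$ contribute at most
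\[
C\log\big(1+RC(\deg X+\|X\|_*)\big)
\]
to $\log|\phi|$.
This is at most $C_R$ times the cost of $X$, where $C_R$ does not depend on $X$ or on the scheme.
Hence $|\phi|\le e^{C_R\varepsilon'M}$.
The exponents $\mu_j+s$ differ from $t_jM$ by at most $3\varepsilon'M$.
By \eqref{frame}, the theorem follows when $\varepsilon'$ is small enough.
\end{proof}

\begin{remark}
For $m\ge2$ the proof gives no useful bound on the period, on the size of the gains, or on the transient within a period.
The theorem concerns the asymptotic rate.
\end{remark}

\begin{remark}
Theorem \ref{lower} also holds for singular $A$.
Theorem \ref{main} extends to singular $A$ whenever $\im B\cap\ker A^n=0$.
Indeed, one applies it to the quotient by $\ker A^n$, and the remaining closed-loop modes are nilpotent.
This covers every controllable single-input agent whose matrix $A$ is not nilpotent.
The case of singular $A$ with an input acting only on the nilpotent part is not settled here.
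\end{remark}

\section{Numerical Examples}

The numbers in this section are evaluations of the formulas above.

\textbf{Example 1:\,\,}
Consider third-order integrators.
By \eqref{gains}, the three gains attached to a Chebyshev point $\omega_l$ are
\[
\frac1{\omega_l}\Big[\frac1{\tau^3},\ \frac3{\tau^2},\ \frac3\tau\Big],\qquad
\frac1{\omega_l}\Big[-\frac2{\tau^3},\ -\frac3{\tau^2},\ 0\Big],\qquad
\frac1{\omega_l}\Big[\frac1{\tau^3},\ 0,\ 0\Big].
\]
Their transition matrix is $(1-\lambda/\omega_l)A^3$.
Table \ref{tab} uses the four eigenratios of \cite[Table I]{DYC}, with $\Sigma=[\lambda_2,\lambda_N]$.
For the largest eigenratio, the optimal rate needs about one sixth of the steps required by any constant gain.

\begin{table}[htbp]
\centering
\caption{Convergence rates of third-order integrators}\label{tab}
\begin{tabular}{lcccc}
\toprule
$\kappa$ & 4.4790 & 10.4721 & 39.8635 & 2.5000\\ \midrule
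Lower bound for constant gains \cite{DYC} & 0.8595 & 0.9381 & 0.9834 & 0.7539\\
Gains \eqref{gains} with $h=5$ & 0.7438 & 0.8463 & 0.9390 & 0.6371\\
Optimal rate $r^*$ & 0.7102 & 0.8082 & 0.8990 & 0.6084\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Example 2:\,\,}
Let $\Sigma=[1,9]$, so that $\theta=1/2$, and let
\[
A=\begin{bmatrix}a&1&0\\0&a&0\\0&0&1/2\end{bmatrix},\qquad
B=\begin{bmatrix}0&0\\1&0\\0&1\end{bmatrix},\qquad a>1.
\]
The second input acts only on a stable mode, which is decoupled from the unstable ones.
With the first channel alone, a constant gain requires $a^2<5/4$ by \cite{YX}, and periodic gains require $a^2<2$ by Corollary \ref{cons}.
With both inputs, the same corollary gives consensus exactly when $a<2$.
The stable mode relays information about the unstable modes, so each sampling period carries two multiplications by the Laplacian instead of one.

\section{Conclusions}

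The optimal worst-case consensus rate has been determined for all controllable discrete-time linear agents with a nonsingular state matrix, and for every compact set of Laplacian eigenvalues.
A degree count bounds the rate of all linear relative-state protocols with memory.
Periodic memoryless gains approach this bound, because they can assign a scalar graph filter of a prescribed relative degree to each cluster of open-loop modes.
An exact condition for consensus and explicit gains for integrators have followed.
Multi-input designs with short periods and moderate gains, the remaining singular agents, and directed graphs are left for future work.

\end{document}
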